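# Detecting Curvature in Ordinal Spherical Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sphere of dimension at least two, triplet comparisons determine a cap up to an orthogonal transformation, however small the cap is. They therefore reveal its angular size, whereas in Euclidean space they say nothing about scale. We ask how many points this takes. For $n$ independent uniform points in a cap of small angular radius $r$, we show that the threshold is $r\asymp n^{-5/4}$, in every dimension at least two. Below it, no test can tell the comparisons from those of a Euclidean ball. Above it, they separate the cap from a Euclidean ball, from a hyperbolic ball, and from a cap of half the radius. Curvature is detectable well before it obstructs a Euclidean embedding: for $r\le n^{-1-\varepsilon}$, with high probability, a Euclidean configuration of the same dimension reproduces every comparison.

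## 1 Introduction

Ordinal multidimensional scaling (MDS) places objects in a space using only statements of the form "$i$ is closer to $j$ than to $k$". It goes back to Shepard [16] and Kruskal [11]. In Euclidean space such statements are unaffected by dilations, and they determine a dense configuration up to a similarity [17, 10, 1, 2].

Coda and Arias-Castro [7] recently developed the corresponding theory on the unit sphere $\mathbb S^{p-1}$. They show that, for $p\ge3$, a non-constant map into the sphere that respects the comparisons on a set with non-empty interior is an orthogonal transformation. No dilation remains, because curvature supplies a unit of length. The circle behaves differently, since the comparisons within a short arc are those of a segment.

A small cap is nearly flat, however, and a small sample from it cannot reveal its curvature. This leads to our question: *How large must a cap be for the triplet comparisons among $n$ random points in it to show that it is curved?* For uniform points in a cap of angular radius $r\to0$, and any fixed $p\geq3$, we prove the following.

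- If $r\ll n^{-5/4}$, the total variation distance between the law of the comparisons and its Euclidean counterpart tends to zero. It is at most $Cn^{5/2}r^2$.
- If $r\gg n^{-5/4}$, this distance tends to one.
- If $r\le n^{-1-\varepsilon}$, then with probability tending to one the comparisons have an exact embedding in $\mathbb R^{p-1}$.

So for $n^{-5/4}\ll r\le n^{-1-\varepsilon}$, Euclidean MDS fits the data perfectly, and yet the data show, with vanishing probability of error, that the sample came from the cap rather than the ball.

The exponent has a simple heuristic explanation. Of the roughly $n^3$ comparisons, about $n$ are decided by a margin below $n^{-2}$. Curvature shifts each margin by about $r^2$, and pooling these comparisons gives a signal-to-noise ratio of $\sqrt n\,n^2r^2$. The proofs must deal with two difficulties: the margins are not observed, and there are about as many unknown coordinates as informative comparisons.

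### 1.1 Related Work

Curvature has been inferred from ordinal data before. Bubenik, Hull, Patel and Whittle [6] sample uniformly from discs of constant curvature, which is our model in dimension two. They estimate the curvature numerically through persistent homology, including when distances are replaced by their ranks. Tabaghi, Peng, Milenkovic and Dokmanić [18] compare space forms through the distribution of ordinal patterns on small subsamples. In their cartographic experiments, small regions look Euclidean and large ones look spherical. Deng [8] calibrates hyperbolic curvature from a triplet entropy in a high-dimensional model, and notes that small curvature is only weakly identified by that statistic. We know of no earlier detection threshold for this problem.

On the precision of ordinal embedding itself, Arias-Castro [1] bounds the error in terms of the covering radius of the sample. Ellenberg and Jain [9] observe that in a random sample many points can be moved by nearly $n^{-2}$ without changing a comparison, and they report experiments suggesting that $n^{-2}$ is the true precision. The distortion that we detect is of order $n^{-5/2}$, which is smaller than this uncertainty in individual points.

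There are parallel questions for networks, where curvature is tested or estimated from random edges [13, 12], and where total variation thresholds are known for detecting high-dimensional geometry [5].

Several of our tools are classical. The estimator uses sample splitting and a score that is insensitive to nuisance parameters, in the tradition of Neyman [14] and Bickel [3]. The weight defining that score is a continuum version of a self-stress in rigidity theory. One remainder is bounded by the double large sieve of Bombieri and Iwaniec [4], in a form that we prove. The lower bound uses the identity for the $L^2$ norm of a divergence that underlies the Skorokhod isometry [15].

### 1.2 Outline of the paper

Section 2 constructs an estimator of the curvature (Theorem 2.7). Section 3 proves the matching lower bound (Theorem 3.3) and deduces the threshold (Theorem 3.4). As in [2, 7], each of these sections states the finite problem, studies a continuum version, and then returns to large samples. Section 4 constructs the exact Euclidean embedding (Theorem 4.1).

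### 1.3 Background and notation

The dimension $d=p-1\ge2$ is fixed, $|\cdot|$ is the Euclidean norm, and $B$ is the open unit ball of $\mathbb R^d$. Lebesgue measure is normalized so that $B$ has volume one. Constants denoted $C$, or implicit in $O(\cdot)$, depend only on $d$ unless a subscript says otherwise.

For $|\kappa|\le1/100$, give $B$ the metric $|dx|/(1+\kappa|x|^2)$, which has curvature $4\kappa$. Up to scale, this is the spherical cap of angular radius $r$ in stereographic coordinates when $\kappa=\tan^2(r/2)$. It is the hyperbolic ball of radius $r$ when $\kappa=-\tanh^2(r/2)$. In all cases, distance is an increasing function of
$$\frac{|x-y|^2}{(1+\kappa|x|^2)(1+\kappa|y|^2)}.$$
Hence $x$ is farther from $y$ than from $z$ exactly when $t_\kappa(x,y,z)>0$, where
$$t_\kappa=t+\kappa q,\qquad t=|x-y|^2-|x-z|^2,\qquad q=|x-y|^2|z|^2-|x-z|^2|y|^2 .$$
Note that $|q|\le4$ on $B^3$.

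Given $x_1,\dots,x_n\in B$, a *comparison* $e=(i;j,k)$ consists of a *center* $i$ and two *ends* $j<k$, all distinct. We write $t_e=t_\kappa(x_i,x_j,x_k)$ and $q_e=q(x_i,x_j,x_k)$. The data are the signs of all the $t_e$, which we call the *rank table*.

Let $P_{n,\kappa}$ be the law of the rank table when the points are independent and uniform for the Riemannian volume. Let $Q_{n,\kappa}$ be its law when they are uniform for Lebesgue measure. The two sampling densities differ by $O(|\kappa|)$, so
$$\mathrm{TV}(P_{n,\kappa},Q_{n,\kappa})\le Cn|\kappa|. \tag{1.1}$$
This error is negligible wherever we use it. In the proofs, sample points are therefore uniform for Lebesgue measure.

**Lemma 1.1.** *Let $x,y,z$ be independent and uniform in $B$, and let $s>0$.*

*(a) Given $(x,z)$, or given $(x,y)$, the probability that $|t_\kappa(x,y,z)|\le s$ is at most $Cs$.*

*(b) Given any two of the three points, at distance $\ell$, this probability is at most $C\min(1,s/\ell)$.*

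*(c) If $|\kappa|\le s$ and $s'\le s$, then $\mathbb P\big(|t_\kappa(x,y,z)|\le s',\ |t_\kappa(y,x,z)|\le s\big)\le Cs'\sqrt s$.*

*Proof.* As a function of $y$, we have $t_\kappa=a|y-c|^2+\text{const}$, with
$$a=1+\kappa(|z|^2-|x-z|^2)\ge1/2,\qquad c=x+\kappa|x-z|^2x/a.$$
In polar coordinates about $c$, the radial volume element is $\frac12\rho^{d-2}\,d(\rho^2)$. This gives (a), the roles of $y$ and $z$ being symmetric. Part (b) follows from (a) and the bound $|\nabla_xt_\kappa-2(z-y)|\le10|\kappa||y-z|$.

For (c), fix $x,z$ and put $\ell=|x-z|$. Since $\mathbb E[1/\ell]<\infty$, it suffices to bound the conditional probability by $Cs'\sqrt s/\ell$. If $\ell^2\le100s$, use (a). Otherwise, the first constraint confines $\rho^2=|y-c|^2$ to an interval of length $4s'$ and forces $\rho\ge\ell/2$. The second implies $|t(y,x,z)|\le5s$, which confines $y$ to a slab of width $5s/\ell$. Such a slab covers a fraction at most $C\sqrt{s/(\ell\rho)}$ of a sphere of radius $\rho$. ∎

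## 2 Detectable curvature

### 2.1 Discrete setting

The problem is to estimate $\kappa$ from the rank table. Our plan is to estimate the positions as if the space were flat, and then to take a weighted sum of the discrepancies between predicted and observed comparisons.

The errors in the positions will be of order $n^{-2}$, much larger than the effect to be measured. The weights must cancel these errors to first order, whatever they are. We construct such weights in the continuum.

### 2.2 Continuum setting

Let $\Sigma=\{t=0\}$ be the set of isosceles triples with apex $x$. Displacing the points by a vector field $u$ changes $t$, to first order, by
$$Lu(x,y,z)=2\langle y-x,u(y)-u(x)\rangle-2\langle z-x,u(z)-u(x)\rangle .$$
Let $\mathcal S$ be the space of infinitesimal similarities, that is, fields $x\mapsto b+\lambda x+Ax$ with $A$ skew-symmetric. For these fields $Lu=0$ on $\Sigma$. The first lemma says that no displacement imitates curvature.

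**Lemma 2.1.** *Suppose that $u$ is smooth on $B$, that $c\in\mathbb R$, and that $Lu=cq$ on $\Sigma\cap B^3$. Then $c=0$ and $u$ agrees on $B$ with an element of $\mathcal S$.*

*Proof.* On $\Sigma$ we have $q=|x-y|^2(|z|^2-|y|^2)$. The hypothesis thus says that
$$E(x,v)=2\langle v,u(x+v)-u(x)\rangle+c|v|^2|x+v|^2$$
depends on small $v$ only through $|v|$. The quadratic terms give $\langle v,Du(x)v\rangle=\lambda(x)|v|^2$ for a smooth function $\lambda$. Consequently,
$$E(x,v)=|v|^2\Big(2\int_0^1\lambda(x+sv)\,ds+c|x+v|^2\Big).$$
The cubic terms are odd in $v$ and must vanish, so $\nabla\lambda=-2cx$.

We also have $\partial_1u_1=\partial_2u_2=\lambda$ and $\partial_1u_2+\partial_2u_1=0$. These yield Saint-Venant's relation
$$(\partial_1^2+\partial_2^2)\lambda=\partial_1\partial_2(\partial_1u_2+\partial_2u_1)=0.$$
Hence $c=0$ and $\lambda$ is constant. The field $u-\lambda x$ has a skew-symmetric derivative everywhere, and is therefore affine. ∎

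A *weight* is a smooth function on $\mathbb R^{3d}$, real or vector valued, whose support is a compact set of triples of distinct points in $\mathbb R^d\times B\times B$. It is *interior* if its support lies in $B^3$. With $\delta$ denoting the Dirac mass, define
$$M_wg(x)=\iint w\,g\,\delta(t)\,dy\,dz,\qquad [w,g]=\int M_wg(x)\,dx .$$

At a triple of distinct points, none of $\nabla_xt$, $\nabla_yt$, $\nabla_zt$ vanishes. Using $t$ as a local coordinate gives the following smoothing property.

> **(S)** If $w$ is a weight, the integral of $w\mathbf 1\{t>s\}$ over any one of $x,y,z$ is a smooth function of $s$ and the other two points. It also depends smoothly on small perturbations of the polynomial $t$ of degree at most four. Its derivative in the direction $g$ is the integral of $wg\,\delta(t-s)$.

In particular, $M_wLu(x)=K_0(x)u(x)+\int K_1(x,y)u(y)\,dy$ for smooth, compactly supported $K_0$ and $K_1$. This expression makes sense for any integrable $u$.

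The next lemma is a linearized form of external unfolding.

**Lemma 2.2.** *There are an $\mathbb R^d$-valued weight $W$ and a finite-dimensional space $\mathcal F\supset\mathcal S$ of smooth fields, each determined by its restriction to $B$, with the following property. For every integrable field $u$ on $2B$, the field $u-M_WLu$ agrees on $2B$ with an element of $\mathcal F$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis and let $c=\pm e_1/4$. Choose a smooth $\varphi$ supported in $|y-c|<1/50$, with $\int\varphi=1$. For each coordinate $k$, pick $l\ne k$ and set
$$a_k(x,y)=\big((y_k-x_k)\partial_l-(y_l-x_l)\partial_k\big)\,\partial_l\varphi(y).$$
This function is affine in $x$. It is a derivative along rotations about $x$, so it has mean zero on every sphere centered at $x$. Two integrations by parts give $\int a_k(x,y)(x-y)\,dy=e_k$.

Choose a smooth $\psi\ge0$, supported in $1/50<|z-c|<3/50$ and positive on $|z-c|=2/50$. If $|x-c|>1/10$ and $|y-c|<1/50$, the sphere through $y$ centered at $x$ meets $\{|z-c|=2/50\}$, because it is connected and has diameter greater than $8/50$. For such $x,y$, the function $N(x,y)=\int\psi(z)\delta(t)\,dz$ is smooth and positive, and it depends on $y$ only through $|x-y|$.

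Put $W^\pm_k=a_k(x,y)\psi(z)/(2N(x,y))$. Then $\int W_k^\pm\delta(t)\,dz=a_k/2$ and $\int W_k^\pm\delta(t)\,dy=0$. For $|x-c|>1/10$, it follows that
$$M_{W_k^\pm}Lu(x)=u_k(x)+\int a_k(x,y)\langle y-x,u(y)\rangle\,dy .$$
The last term is a polynomial in $x$ of degree at most two.

Finally, let $\chi$ be smooth, supported in $|x-e_1/4|<1/5$, and equal to one near $\{|x-e_1/4|\le1/10\}$. Take $W=\chi(x) W^-+(1-\chi(x))W^+$, multiplied by a cutoff in $x$ that equals one on $2B$. Take for $\mathcal F$ the fields $P+\chi P'$, with $P,P'$ polynomial of degree at most two. These are polynomial outside $B/2$, so they are determined by their restrictions to $B$. ∎

**Theorem 2.3.** *There are interior weights $w_0,\dots,w_J$ and fields $f_1,\dots,f_J\in\mathcal F$ such that, for every integrable field $u$ on $2B$,*
$$\Pi u:=u-M_WLu-\sum_{a=1}^J[w_a,Lu]f_a\in\mathcal S, \tag{2.1}$$
$$[w_0,Lu]=0,\qquad [w_0,q]=1. \tag{2.2}$$

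*Proof.* Let $f_1,\dots,f_J$ be a basis of a complement of $\mathcal S$ in $\mathcal F$. Put $g_0=q-LM_Wq$ and $g_a=Lf_a$ for $a\ge1$. By Lemma 2.1, these functions are linearly independent on $\Sigma\cap B^3$. They vanish at the triples of $\Sigma$ with a repeated point, since those have $y=z$. Hence there are interior weights $\tilde w_a$ with $[\tilde w_a,g_b]=\mathbf 1\{a=b\}$ for $0\le a,b\le J$.

By (S), we can write $[\tilde w_a,Lu]=\int\langle\zeta_a,u\rangle$ with $\zeta_a$ smooth and compactly supported in $B$. Then $w_a=\tilde w_a-\langle\zeta_a(x),W\rangle$ is an interior weight, and
$$[w_a,g]=[\tilde w_a,\,g-LM_Wg].$$
Taking $g=q$ gives $[w_0,q]=1$.

Now take $g=Lu$, and write $u-M_WLu=\sum_{b\geq1} c_bf_b$ modulo $\mathcal S$. On $\Sigma$ we have $g-LM_Wg=\sum_{b\ge1}c_bg_b$. Thus $[w_0,Lu]=0$ and $[w_a,Lu]=c_a$ for $a\geq1$. ∎

The operator $\Pi$ is bounded on $L^1(2B)$, so the coefficients of $\Pi u$ are $O(\|u\|_1)$.

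### 2.3 Discrete asymptotic setting

We use (2.1) to improve estimated positions and (2.2) to estimate $\kappa$. The sample is spent in successive groups.

A *locator* is a map $\Psi:B\to\mathbb R^d$ such that $\Psi(x)$ can be computed from the rank table of the points already used, together with the ranking of those points by $x$.

The first locator comes from the following case of [1, Theorem 2]. Suppose that $(x_i)$ is dense in $B$, and that the maps $\phi_m:\{x_1,\dots,x_m\}\to B$ preserve Euclidean triplet comparisons. Then there are similarities $S_m$ with $\max_{i\le m}|\phi_m(x_i)-S_m(x_i)|\to0$.

**Lemma 2.4.** *Given $\eta,\varepsilon>0$, there is a locator $\Psi_0$, built from a fixed number of points, with the following property. For all sufficiently small $|\kappa|$, with probability at least $1-\varepsilon$, there is an orthogonal map $O$ with $\sup_B|\Psi_0-O|\le\eta$.*

*Proof.* Consider each rank table on $m$ points that has a Euclidean realization in $B$. Fix a realization whose covering radius in $B$ is within a factor two of the infimum over all realizations. For other tables, fix any configuration. Let $\Psi_0(x)$ be the position so assigned to the point that $x$ ranks nearest.

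When $\kappa=0$, the sample is itself a realization. Almost surely, both covering radii then tend to zero as $m\to\infty$. The similarities $S_m$ therefore satisfy $S_m(B)\to B$ in Hausdorff distance, so they approach the orthogonal group. This proves the claim for $\kappa=0$ and $m$ large.

For fixed $m$, the rank tables at $\kappa$ and at $0$ coincide with probability tending to one as $\kappa\to0$. Moreover, for every $|\kappa|\le 1/100$, the point that $x$ ranks nearest lies within twice the covering radius of $x$. The claim follows. ∎

Let $\gamma>0$ be small, depending on $d$. We say that $\Psi$ has *accuracy $\eta$ in the frame $T$* if $T$ is a similarity and
$$\sup_B|T-\mathrm{id}|\le\gamma,\qquad\sup_B|\Psi-T|\le4\gamma,\qquad\|\Psi-T\|_{L^4(B)}\le\eta .$$
The frame appears only in the analysis. In Lemmas 2.5, 2.6 and 2.8 we condition on such a locator, take three fresh groups $(x_i),(y_j),(z_k)$ of $m$ points each, and assume
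$$\eta\le\gamma^2,\qquad|\kappa|\le\gamma\eta,\qquad m^2\eta\ge1. \tag{2.3}$$

We change coordinates by $T$. Fresh points then have the uniform law $\mu$ on $T(B)$, whose density is a constant $c_T=1+O(\gamma)$. A point $x$ has estimated position $\hat x=x+u(x)$, where $|u|\le4\gamma$ and $\|u\|_{L^4(\mu)}\le\eta$. We extend $u$ by zero. The observed comparison is
$$\sigma(x,y,z)=\mathbf 1\{t+\kappa q_T>0\},$$
where $q_T$ is a polynomial of degree at most four whose coefficients are within $C\gamma$ of those of $q$. Since $\gamma$ is small, $T(B)$ contains the compact subsets of $B$ on which the weights $W,w_0,\dots,w_J$ live.

Let $\Theta$ be the smooth distribution function of a symmetric law on $[-1,1]$, and put $h=\eta/\sqrt\gamma$. We have $\Theta(t/h)=\int\mathbf 1\{t>hs\}\Theta'(s)\,ds$. So the integrals in (S), with their derivatives, change by $O(h^2)$ when $\mathbf 1\{t>0\}$ is replaced by $\Theta(t/h)$.

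For each of our weights $w$, define the observable quantities
$$Z_w(x,y,z)=w(\hat x,\hat y,\hat z)\big\{\Theta\big(t(\hat x,\hat y,\hat z)/h\big)-\sigma(x,y,z)\big\},$$
$$U_w(x)=\frac1{m^2}\sum_{j,k}Z_w(x,y_j,z_k),\qquad\bar U_w=\frac1m\sum_iU_w(x_i).$$

Both $w$ and $Z_w$ vanish outside a fixed compact set $\mathcal K$ of triples of distinct points. On $\mathcal K$, the expression in braces is bounded in absolute value by
$$I=\mathbf 1_{\mathcal K}\,\mathbf 1\big\{|t|\le C\big(h+|u(x)|+|u(y)|+|u(z)|\big)\big\}.$$
With any two points fixed, the set $\mathcal K\cap\{|t|\le s\}$ has measure $O(s)$ in the third. It follows that
$$\mathbb E[I\mid x]\le C(h+|u(x)|),\qquad\mathbb E[I\mid x,y]\le C\big(h+|u(x)|+|u(y)|+\eta^{4/5}\big), \tag{2.4}$$
and likewise with the variables permuted. For the first bound, integrate the event $|t|\le C|u(y)|$ in $z$ first, and the event $|t|\le C|u(z)|$ in $y$ first. For the second, use $\mu(|u|>\eta^{4/5})\le\eta^{4/5}$.

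**Lemma 2.5.** *Let $\Psi'$ be the locator that assigns to a point $x$ the position*
$$\hat x-U_W(x)-\sum_{a=1}^J\bar U_{w_a}f_a(\hat x).$$
*In the original coordinates, there is a similarity $T'$ with $\sup_B|T'-T|\le C\eta$ such that $\|\Psi'-T'\|_{L^4(B)}\le\eta/2$ with probability at least $1-C_\gamma/(m^2\eta)$.*

*Proof.* We first show that, for each fixed $x$,
$$|\mathbb EU_w(x)-M_wLu(x)|\le C\big(\gamma|u(x)|+\sqrt\gamma\,\eta\big). \tag{2.5}$$
By (2.4), replacing $w(\hat x,\hat y,\hat z)$ by $w(x,y,z)$ and $c_T$ by $1$ costs $O(\gamma(h+|u(x)|))$, which is admissible. Put $t'=t(\hat x,y,z)$. By (S),
$$\iint w\{\Theta(t'/h)-\sigma\}\,dy\,dz=\iint w\,\delta(t)\langle\nabla_xt,u(x)\rangle\,dy\,dz+O(|u(x)|^2+h^2+|\kappa|).$$

It remains to account for
$$\Delta=t(\hat x,\hat y,\hat z)-t'=\langle\nabla_yt',u(y)\rangle+\langle\nabla_zt',u(z)\rangle+|u(y)|^2-|u(z)|^2 .$$
Define
$$R(s,\omega)=\sup_{|v|\le C\omega}\big|\Theta((s+v)/h)-\Theta(s/h)-\Theta'(s/h)\,v/h\big|.$$
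Treating $\omega\le h$ and $\omega>h$ separately gives $\int R(s,\omega)\,ds\le C\omega^2/h$. The error in linearizing $\Theta((t'+\Delta)/h)$ is at most $R(t',|u(y)|)+R(t',|u(z)|)$. Integrate the first term in $z$ first, and the second in $y$ first. The total is $O(\eta^2/h)=O(\sqrt\gamma\eta)$.

Integrating in the same order and using (S), we find that the linear term $\iint w\,\Theta'(t'/h)\Delta/h$ equals
$$\iint w\,\delta(t)\big(\langle\nabla_yt,u(y)\rangle+\langle\nabla_zt,u(z)\rangle\big)\,dy\,dz+O\big((h+|u(x)|)\eta\big).$$
Together with (2.3), these estimates prove (2.5).

We turn to the fluctuations. Put $H=h+|u(x)|$ and take the Hoeffding decomposition of $U_w(x)-\mathbb EU_w(x)$. By (2.4), each of its two linear parts has fourth moment at most $Cm^{-2}(H+\eta^{4/5})^4$. For the degenerate part, symmetrization in each group and Khintchine's inequality bound the fourth moment by
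$$Cm^{-8}\,\mathbb E\Big(\sum_{j,k}I(x,y_j,z_k)\Big)^2\le Cm^{-8}\big(m^4H^2+m^3(H+\eta^{4/5})^2+m^2H\big).$$
Integrate in $x$ and use $1/m\le\sqrt\eta$. This gives
$$\mathbb E\|U_w-\mathbb EU_w\|_{L^4(\mu)}^4\le C_\gamma\eta^3/m^2.$$

By Markov's inequality and (2.5), outside an event of probability $C_\gamma/(m^2\eta)$, all our weights satisfy
$$\|U_w-M_wLu\|_{L^4(\mu)}\le C\sqrt\gamma\,\eta.$$
In that case $\|U_w\|_{L^4(\mu)}\le C\eta$. Given the $y_j$ and $z_k$, the average $\bar U_w$ then has fourth central moment at most $C\eta^4/m^2$. So, outside a further event of probability $C_\gamma/m^2$, we have $|\bar U_{w_a}-[w_a,Lu]|\le C\sqrt\gamma\eta$ for all $a$.

By (2.1), the new position of $x$ is thus $x+\Pi u(x)$, up to an error $C\sqrt\gamma\eta$ in $L^4(\mu)$. The time-one flow $S$ of the field $\Pi u$ is a similarity, and $S(x)=x+\Pi u(x)+O(\eta^2)$ on $2B$. For $\gamma$ small, $T'=S\circ T$ has the required properties. ∎

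**Lemma 2.6.** *There is a number $c=1+O(\gamma)$, depending on $T$, such that $\mathbb E(\bar U_{w_0}+c\kappa)^2\le C_\gamma\eta^{5/2}$.*

*Proof.* The Hoeffding decomposition and (2.4) give
$$\operatorname{Var}\bar U_{w_0}\le C_\gamma\big(\eta^2/m+\eta^{8/5}/m^2+\eta/m^3\big)\le C_\gamma\eta^{5/2}.$$

For the mean, write $\mathbf u=(u(x),u(y),u(z))$ and
$$D=\int\big(w_0+\langle\nabla w_0,\mathbf u\rangle\big)\mathbf 1\{t>0\}\,dx\,dy\,dz.$$
Taylor's formula for $w_0$ and (S) give
$$\mathbb E[w_0(\hat x,\hat y,\hat z)\sigma]=c_T^3\big(D+\kappa[w_0,q_T]\big)+O(\eta^2).$$

Next let $G=w_0\,\Theta(t/h)$. Define $\Delta_xG=G(\hat x,y,z)-G(x,y,z)$, and similarly $\Delta_y$ and $\Delta_z$. Then
$$G(\hat x,\hat y,\hat z)=(1+\Delta_x)(1+\Delta_y)(1+\Delta_z)G .$$
Every term of the expansion except $\Delta_x\Delta_y\Delta_zG$ leaves some variable undisplaced. Integrating $G$ in that variable gives, by (S), a function whose $C^2$ norm is bounded uniformly in $h$. The terms with two differences therefore contribute $O(\eta^2)$, and those with one difference can be linearized at the same cost. Applying (S) once more to remove the smoothing, we get
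$$\mathbb EG(\hat x,\hat y,\hat z)=c_T^3\big(D+[w_0,Lu]\big)+O(h^2)+\mathbb E\,\Delta_x\Delta_y\Delta_zG .$$

We have $[w_0,Lu]=0$ by (2.2). The last term is $O_\gamma(\eta^{11/8})$ by Lemma 2.8 below. Subtracting, we obtain $\mathbb E\bar U_{w_0}=-c\kappa+O_\gamma(\eta^{11/8})$, where $c=c_T^3[w_0,q_T]=1+O(\gamma)$. ∎

**Theorem 2.7.** *For every $\varepsilon\in(0,1)$ there are constants $K,n_0$ and functions $\hat\kappa_n$ of the rank table such that, for all $n\ge n_0$ and $|\kappa|\le n^{-2}$,*
$$P_{n,\kappa}\big(|\hat\kappa_n-\kappa|\le\varepsilon|\kappa|+Kn^{-5/2}\big)\ge1-\varepsilon .$$

*Proof.* Fix $\gamma$ small enough that the preceding lemmas apply and $|c-1|\le\varepsilon$ in Lemma 2.6. Use Lemma 2.4 to get $\Psi_0$ with uniform error $\gamma^2$ and failure probability $\varepsilon/4$. The model is invariant under orthogonal maps. After conditioning on the points used so far, we may therefore assume $O=\mathrm{id}$. Put $T_0=\mathrm{id}$.

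Let $A\ge\max(1600,1/\gamma)$ and $\eta_\ell=2^{-\ell}\gamma^2$. Let $\ell_*$ be the largest index with $\eta_{\ell_*}\ge An^{-2}$. For $0\le\ell\le\ell_*$, reserve three groups of size
$$m_\ell=\big\lceil2^{-(\ell_*-\ell)/4}\,n/40\big\rceil.$$
Together these contain at most $n/2+O(\log n)$ points. We have $m_\ell^2\eta_\ell\ge2^{(\ell_*-\ell)/2}A/1600$, and (2.3) holds at every stage.

Suppose that $\ell<\ell_*$ and that $\Psi_\ell$ has accuracy $\eta_\ell$ in the frame $T_\ell$. Lemma 2.5 provides $\Psi'$ and $T_{\ell+1}$. For $\gamma$ small,
$$\sup_B|T_{\ell+1}-\mathrm{id}|\le C\sum_{k\le\ell}\eta_k\le2C\gamma^2\le\gamma .$$
Let $\Psi_{\ell+1}(x)$ be the projection of $\Psi'(x)$ onto the closed ball of radius $2\gamma$ about $\Psi_0(x)$. This ball contains $T_{\ell+1}x$, so the projection does not increase the error and makes it at most $4\gamma$. Thus, on the event of Lemma 2.5, $\Psi_{\ell+1}$ has accuracy $\eta_{\ell+1}$ in the frame $T_{\ell+1}$.

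The failure probabilities of these steps sum to at most $C_\gamma/A$, which is below $\varepsilon/4$ for $A$ large.

At stage $\ell_*$, set $\hat\kappa_n=-\bar U_{w_0}$. Since $\eta_{\ell_*}\le2An^{-2}$, Lemma 2.6 and Chebyshev's inequality give $|\hat\kappa_n-c\kappa|\le Kn^{-5/2}$ outside an event of probability $\varepsilon/4$, for a suitable $K$. Finally, (1.1) transfers the conclusion to $P_{n,\kappa}$. ∎

**Lemma 2.8.** *In the notation of Lemma 2.6 and its proof, $|\mathbb E\,\Delta_x\Delta_y\Delta_zG|\le C_\gamma\eta^{11/8}$.*

*Proof.* Put $b=\eta^{7/8}$ and $\omega=\max(|u(x)|,|u(y)|,|u(z)|)$.

First consider the triples with $\omega>b$. The triple difference is bounded and vanishes outside $\mathcal K$. If $|t|>C(h+\omega)$, then $\Theta(t/h)$ takes the same value at all eight triples involved, so the difference is $O(\omega)$. Fix the point at which $\omega$ is attained and integrate over the other two. The contribution is at most
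$$C\int_{|u|>b}(h+|u|)\,d\mu\le C_\gamma\eta^4/b^3=C_\gamma\eta^{11/8}.$$

It remains to integrate against $\nu^{\otimes3}$, where $\nu$ is the restriction of $\mu$ to $\{|u|\le b\}$. Write $x_s=x+su(x)$ for $s\in[0,1]$. For $\lambda\in\mathbb R$, put $\Lambda=1+|\lambda|$ and $\Gamma=(1+b\Lambda)^d$. For every $\xi\in\mathbb R^d$,
$$\nu\{x:|x_s-\xi|\le1/\Lambda\}\le C\Gamma\Lambda^{-d}. \tag{2.6}$$

We claim that, for $s,s'\in[0,1]$, the function $F(\xi)=\int f(y)e^{-2i\lambda\langle\xi,y_s\rangle}\nu(dy)$ satisfies the large sieve inequality
$$\int|F(x_{s'})|^2\,\nu(dx)\le C\,\Gamma^2\Lambda^{-d}\int|f|^2\,d\nu . \tag{2.7}$$
For $|\lambda|\le1$, this follows from the Cauchy–Schwarz inequality. Otherwise, take a Schwartz function $\psi$ with $|\psi|\ge1$ on $2B$ and with compactly supported Fourier transform. Then
$$\widehat{\psi F}(\zeta)=\int f(y)\hat\psi(\zeta+2\lambda y_s)\,\nu(dy).$$
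By Cauchy–Schwarz, (2.6) and Plancherel, $\int|\psi F|^2\le C\Gamma\Lambda^{-d}\int|f|^2d\nu$.

The spectrum of $\psi F$ lies in the ball of radius $C\Lambda$ about the origin. So $\psi F=(\psi F)*k_\Lambda$, where $k_\Lambda=\Lambda^dk(\Lambda\,\cdot)$ for a fixed Schwartz function $k$. Hence $|\psi F|^2\le C|\psi F|^2*|k_\Lambda|$. By (2.6), $\int|k_\Lambda(x_{s'}-\xi)|\,\nu(dx)\le C\Gamma$ for all $\xi$, and (2.7) follows.

Now write $G=w_0\,g(t)$, where $g$ is $\Theta(\cdot/h)$ times a fixed cutoff equal to one on $[-4,4]$. Since $h\ge\eta$, we have, for every $N$,
$$|\hat g(\lambda)|\le C_N\Lambda^{-1}(1+\eta\Lambda)^{-N}.$$
By Fourier inversion, $G$ is a superposition, with coefficients $\hat w_0(\theta)\hat g(\lambda)$, of the functions $e^{i\langle\theta_1,x\rangle}e^{i\phi_2(x,y)}e^{i\phi_3(x,z)}$. Here
$$\phi_2(x,y)=\langle\theta_2,y\rangle+\lambda(|y|^2-2\langle x,y\rangle),$$
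and $\phi_3$ is defined in the same way with $\theta_3$ and $-\lambda$. Set
$$A_2(\xi)=\int\big(e^{i\phi_2(\xi,\hat y)}-e^{i\phi_2(\xi,y)}\big)\nu(dy)=i\int_0^1\!\!\int\langle\theta_2+2\lambda(y_s-\xi),u(y)\rangle\, e^{i\phi_2(\xi,y_s)}\,\nu(dy)\,ds,$$
and define $A_3$ similarly.

For each $s$, the inner integral is a sum of $d+1$ terms. Each is $1$ or a coordinate of $\xi$, times a function $F$ as above with $|f|\le C\Lambda(1+|\theta|)|u|$. By (2.7) and Cauchy–Schwarz, the integrated triple difference at frequency $(\theta,\lambda)$ has modulus at most
$$\sum_{s'\in\{0,1\}}\int|A_2(x_{s'})A_3(x_{s'})|\,\nu(dx)\le C(1+|\theta|)^2\,\Gamma^2\Lambda^{2-d}\eta^2 .$$
As $\hat w_0$ decays rapidly, the total contribution is at most
$$C\eta^2\int_1^\infty\Lambda^{1-d}(1+b\Lambda)^{2d}(1+\eta\Lambda)^{-d-3}\,d\Lambda\le C\big(\eta^2\log(1/\eta)+b^{2d}\eta^{-d}\big).$$
Since $b^{2d}\eta^{-d}=\eta^{3d/4}$ and $d\ge2$, this is $O(\eta^{3/2})$. ∎

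## 3 Undetectable curvature

### 3.1 Discrete setting

We now bound the distance between $P_{n,\kappa}$ and $P_{n,0}$. The walls $\{t_e=0\}$ divide $B^n$ into cells on which the rank table is constant, and these walls move with $\kappa$.

Keeping the sample fixed and bounding the probability that a wall passes over it gives only $Cn^3|\kappa|$. To do better, we move the sample along with the walls while nearly preserving its distribution.

### 3.2 Continuum setting

By Lemma 2.1, no displacement field compensates for curvature on all isosceles triples at once. For a single triple, however, moving either end is enough.

**Lemma 3.1.** *Let*
$$V(x,y,z)=\frac{(|z|^2-|y|^2)(y-x)}{2(1+\kappa|z|^2)(1+\kappa\langle x,y\rangle)} .$$
*On $B^3$, both $\langle V(x,y,z),\nabla_yt_\kappa\rangle$ and $\langle V(x,z,y),\nabla_zt_\kappa\rangle$ equal $q+O(|t_\kappa|)$.*

*Proof.* Substitute $|x-z|^2=\big(|x-y|^2(1+\kappa|z|^2)-t_\kappa\big)/(1+\kappa|y|^2)$. Up to terms $O(|t_\kappa|)$, this gives
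$$q=\frac{|x-y|^2(|z|^2-|y|^2)}{1+\kappa|y|^2},\qquad\langle y-x,\nabla_yt_\kappa\rangle=\frac{2|x-y|^2(1+\kappa|z|^2)(1+\kappa\langle x,y\rangle)}{1+\kappa|y|^2}.$$
The first claim follows. The second follows because $t_\kappa$ and $q$ are antisymmetric in $(y,z)$. ∎

### 3.3 Discrete asymptotic setting

Put $\tau=n^{-5/2}$ and assume $|\kappa|\le\tau$. For a comparison $e=(i;j,k)$ and an end $a\in\{j,k\}$, we measure the room available for moving $x_a$ by
$$\rho_{e,a}=\min\Big\{n^{-2},\ 1-|x_a|,\ \min_{e'\ni a,\ e'\ne e}|t_{e'}|\Big\}.$$
Let $\rho_e=\tau+\rho_{e,j}+\rho_{e,k}$. The next lemma shows that the two ends rarely lack room at the same time.

**Lemma 3.2.** *For every comparison $e$ and every $0<\varepsilon\le\tau$,*
$$\mathbb E\big[\rho_e^{-2}\mathbf 1\{|t_e|\le\rho_e\}\big]\le Cn^2,\qquad\mathbb E\big[\rho_e^{-1}\mathbf 1\{|t_e|\le\varepsilon\}\big]\le C\varepsilon n^2 .$$

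*Proof.* We have $\tau\le\rho_e\le3n^{-2}$. Both bounds therefore follow, by summing over dyadic ranges of $\rho_e$, from
$$\mathbb P(|t_e|\le s',\ \rho_e\le s)\le Cs'(n^2s)^{3/2}\qquad\text{for }s\ge\tau,\ s'\le s. \tag{3.1}$$
For $s\ge n^{-2}$, this follows from Lemma 1.1(a). For $s<n^{-2}$, the event $\rho_e\le s$ forces one of the five situations below. We bound the probability of each jointly with $|t_e|\le s'$.

1. An end of $e$ lies within $s$ of $\partial B$. Integrating over the other end first gives $Cs's$.

2. Another comparison $e'$ on the same three indices has $|t_{e'}|\le s$. Lemma 1.1(c) gives $Cs'\sqrt s$.

3. One of the $O(n)$ comparisons $e'$ sharing exactly two indices with $e$ has $|t_{e'}|\le s$. Condition on the two shared points, at distance $\ell$. Lemma 1.1(b) gives $C(s'/\ell)(s/\ell)^{3/4}$. Since $\mathbb E\ell^{-7/4}<\infty$, the total is $Cns's^{3/4}$.

4. There are disjoint comparisons $e',e''$ with $e'\cap e=\{j\}$, $e''\cap e=\{k\}$ and $|t_{e'}|,|t_{e''}|\le s$. Each has an end outside $e$. Integrating over these ends first gives a total of $Cn^4s's^2$.

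5. There are such $e',e''$ that are not disjoint. The number of pairs is $O(n^3)$. Integrating over $x_i$ gives $Cs'/|x_j-x_k|$. Given the points outside $e$, the points $x_j$ and $x_k$ are confined to sets $A'$ and $A''$ of volumes at most $Cs/\ell'$ and $Cs/\ell''$. Here $\ell'$ is the distance between the other two points of $e'$, and similarly for $\ell''$. Moreover,
$$\int_{A''}|x_j-z|^{-1}dz\le C\operatorname{vol}(A'')^{1-1/d}\le C\operatorname{vol}(A'')^{1/2}.$$
By Hölder's inequality, $\mathbb E[1/(\ell'\sqrt{\ell''})]\le C$. The total is $Cn^3s's^{3/2}$.

For $n^{-5/2}\le s\le n^{-2}$, each of the five bounds is at most $Cs'n^3s^{3/2}$. This proves (3.1). ∎

**Theorem 3.3.** *For all $n\geq3$ and $|\kappa|\le1/100$,*
$$\mathrm{TV}(P_{n,\kappa},P_{n,0})\le Cn^{5/2}|\kappa| .$$

*Proof.* We may assume $|\kappa|\le\tau$ and, by (1.1), work with $Q_{n,\kappa}$.

For $e=(i;j,k)$, put $V_{e,j}=V(x_i,x_j,x_k)$ and $V_{e,k}=V(x_i,x_k,x_j)$. Define a Lipschitz vector field $v=(v_1,\dots,v_n)$ on $B^n$ by
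$$v_a=\sum_{e:\ a\text{ is an end of }e}\alpha_{e,a}V_{e,a},\qquad\alpha_{e,a}=\frac{(\rho_{e,a}-|t_e|)_+}{\rho_e}.$$
If $\alpha_{e,a}>0$, then $e$ is the unique comparison containing $a$ that minimizes $|t_e|$. So at most one term of $v_a$ is non-zero at any configuration. Also, $v_a$ vanishes when $|x_a|=1$.

We first bound the divergence of $v$. The functions $t_e$ and $\rho_{e,a}$ are $C$-Lipschitz on $B^n\subset\mathbb R^{dn}$. Hence, almost everywhere,
$$\|Dv\|_{\rm HS}^2\le C\sum_e\rho_e^{-2}\mathbf 1\{|t_e|\le\rho_e\},$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. If each $v_a$ were smooth and vanished for $|x_a|$ near one, two integrations by parts would give $\int(\operatorname{div}v)^2=\int\operatorname{tr}(Dv\,Dv)$. Our field is a limit of such fields in $H^1$, so the identity holds for it too. Lemma 3.2 then yields
$$\mathbb E(\operatorname{div}v)^2\le\mathbb E\|Dv\|_{\rm HS}^2\le Cn^5 . \tag{3.2}$$

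Next we check that $v$ matches the effect of curvature near each wall. Suppose $|t_e|\le\varepsilon\le\tau$. If an index $a$ of $e$ is an end of some $e'\ne e$, then $\rho_{e',a}\le\varepsilon$, so $\alpha_{e',a}\le\varepsilon/\tau$. On the other hand,
$$\alpha_{e,j}+\alpha_{e,k}=1-\tau/\rho_e+O(\varepsilon/\tau).$$
By Lemma 3.1,
$$|q_e-\langle v,\nabla t_e\rangle|\le C\big(\tau/\rho_e+\varepsilon/\tau\big). \tag{3.3}$$

Now let $\mathcal A$ be any set of rank tables, regarded as sign vectors. Let $(\xi_e)$ be independent variables with distribution function $\Theta$. Define $F$, a smooth function of the vector $(t_e)$, as the probability over $(\xi_e)$ that the signs of $(t_e+\varepsilon\xi_e)$ belong to $\mathcal A$. Then
$$0\le F\le1,\qquad|\partial_eF|\le C\varepsilon^{-1}\mathbf 1\{|t_e|\le\varepsilon\}.$$
Integration by parts on $B^n$ gives
$$\frac{d}{d\kappa}\mathbb EF=\sum_e\mathbb E[q_e\,\partial_eF]=-\mathbb E[F\operatorname{div}v]+\sum_e\mathbb E\big[(q_e-\langle v,\nabla t_e\rangle)\,\partial_eF\big].$$
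By (3.2), (3.3) and Lemmas 3.2 and 1.1(a), the right-hand side has absolute value at most
$$Cn^{5/2}+Cn^3(\tau n^2+\varepsilon/\tau)\le Cn^{5/2}+Cn^3\varepsilon/\tau .$$
Integrate from $0$ to $\kappa$ and let $\varepsilon\to0$. Ties have probability zero, so we obtain $|Q_{n,\kappa}(\mathcal A)-Q_{n,0}(\mathcal A)|\le Cn^{5/2}|\kappa|$. ∎

The two bounds together give the threshold.

**Theorem 3.4.** *Let $k_n=\max(|\kappa_n|,|\kappa_n'|)\to0$, and suppose that $|\kappa_n-\kappa_n'|\ge ck_n$ for a constant $c\in(0,1]$. Then*
$$\mathrm{TV}(P_{n,\kappa_n},P_{n,\kappa_n'})\to\begin{cases}0&\text{if }n^{5/2}k_n\to0,\\ 1&\text{if }n^{5/2}k_n\to\infty.\end{cases}$$
*In particular, compare a cap of angular radius $r_n\to0$ with a Euclidean ball, with a hyperbolic ball of radius $r_n$, or with a cap of radius $\theta r_n$ for a fixed $\theta\in(0,1)$. In each case, the distance tends to $0$ if $n^{5/4}r_n\to0$ and to $1$ if $n^{5/4}r_n\to\infty$.*

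*Proof.* The first case follows from Theorem 3.3 and the triangle inequality.

In the second, keep only $n'=\min(n,\lfloor k_n^{-1/2}\rfloor)$ of the points. Then $n'\to\infty$, $k_n\le n'^{-2}$ and $n'^{5/2}k_n\to\infty$. Apply Theorem 2.7 with $\varepsilon<c/4$, and select whichever of $\kappa_n,\kappa_n'$ is nearer to $\hat\kappa_{n'}$. For $n$ large, this test errs with probability at most $\varepsilon$ under each law. Since $\varepsilon$ is arbitrary, the distance tends to one.

The last assertion follows because $\tan^2(r/2)$ and $\tanh^2(r/2)$ are both asymptotic to $r^2/4$. ∎

*Remark 3.5.* The restriction $p\ge3$ is necessary. When $p=2$ and $r\le\pi/2$, the rank table of the arc has exactly the law of that of a segment, for every $n$. This is the phenomenon behind the angle-halving example in [7].

*Remark 3.6.* The estimator relies on uniform sampling through the cancellation (2.2). We have not determined the threshold when the sampling density is unknown.

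## 4 Exact Euclidean embedding

### 4.1 Discrete setting

A more familiar way to reject a flat model is to find that it does not fit. Given the rank table, one tries to solve the following problem:
$$\text{Find }x_1',\dots,x_n'\in\mathbb R^d\text{ such that }t(x_i',x_j',x_k')\text{ has the sign of }t_e\text{ for every }e=(i;j,k). \tag{4.1}$$
We show that this problem remains solvable far above the detection threshold.

### 4.2 Discrete asymptotic setting

**Theorem 4.1.** *Fix $\varepsilon>0$ and suppose that $|\kappa|\le n^{-2-2\varepsilon}$. Under $P_{n,\kappa}$, problem (4.1) has a solution with probability tending to one. In particular, this holds for caps of angular radius $r\le n^{-1-\varepsilon}$.*

*Proof.* By (1.1), we may sample from Lebesgue measure. Put $s=n^{-2-\varepsilon}$, and form the hypergraph on $\{1,\dots,n\}$ whose edges are the comparisons with $|t_e|\le s$. Call a sequence of edges a *tree* if each edge after the first meets the union of its predecessors in exactly one index. Every edge of a tree has an end that belongs to no earlier edge.

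Fix an integer $M>\max(2,1/\varepsilon)$ and a number $\beta<1$ with $\beta(2+\varepsilon)>2$. With probability tending to one, the following four statements hold.

1. All pairwise Euclidean distances exceed $n^{-3/2}$. The expected number of exceptions is at most $n^{2-3d/2}$.

2. No two edges have the same three indices. By Lemma 1.1(c), the expected number of such pairs is $O(n^3s^{3/2})=o(1)$.

3. There is no tree with $M$ edges. By Lemma 1.1(a), the expected number of such trees is $O_M(n(n^2s)^M)=o(1)$.

4. For $2\le m\le M$, there is no cycle of edges $\{a_l,a_{l+1},b_l\}$, $l\in\mathbb Z/m$, on $2m$ distinct indices. To see this, integrate over the points $x_{b_l}$ using Lemma 1.1(b). The expected number of such cycles is at most
$$C_Mn^{2m}s^{\beta m}\,\mathbb E\prod_l|x_{a_l}-x_{a_{l+1}}|^{-\beta}.$$
By Cauchy–Schwarz, $\int_B|x-z|^{-\beta}|z-y|^{-\beta}dz$ is bounded uniformly in $x,y$. Integrating out one point thus leaves a path, and the expectation is finite. The bound tends to zero by the choice of $\beta$.

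A shortest cycle in the hypergraph either consists of two edges on the same indices or has the form in statement 4, since any further coincidence of indices would produce a shorter cycle. So there is no cycle of length at most $M$. Growing each component one edge at a time, we conclude from statement 3 that it is a tree with fewer than $M$ edges.

Start from $x_i'=x_i$ and process the edges of each tree in order. Let the current edge have center $i$ and ends $j,k$, named so that $j$ belongs to no earlier edge. Move $x_j'$ along the ray from $x_i'$ until
$$|x_i'-x_j'|-|x_i'-x_k'|=|x_i-x_j|\sqrt{1+\kappa|x_k|^2}-|x_i-x_k|\sqrt{1+\kappa|x_j|^2}.$$
The right-hand side has the sign of $t_\kappa(x_i,x_j,x_k)$. This comparison is therefore satisfied, and the earlier ones are unaffected.

The move has length at most $4|\kappa|$ plus three times the largest earlier displacement in the same tree. By induction, all displacements are at most $C_M|\kappa|$, and statement 1 ensures that each move is possible for $n$ large.

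Every other comparison has $|t_e|>s$, and
$$t(x_i',x_j',x_k')=t_e+O_M(|\kappa|)=t_e+o(s).$$
Its sign is therefore preserved as well. ∎
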